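# Model Compactness versus Theorem Compactness of Propositional Knowledge Representation Formalisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cadoli, Donini, Liberatore and Schaerf rank propositional knowledge representation formalisms in two hierarchies, according to how compactly they represent models and theorems. We determine how the two ranks can be related in a *model-based* formalism, one whose theorems are the formulae true in all its models. Queries are formulae on the letters of the knowledge base, of size bounded by any fixed polynomial. Two elementary bounds confine the theorem class once the model class is known. Assuming that the polynomial hierarchy does not collapse, we show that every pair of levels within these bounds is attained, with exactly one exception: no model-based formalism is thm-NP-complete, although thm-$\Sigma_k^p$-complete ones exist for all $k\ge2$. Under the same assumption, credulous default logic is equivalent in space efficiency to a model-based formalism while credulous reasoning with stable models is not, and the two hierarchies can rank two formalisms in opposite orders.

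## 1. Introduction

A knowledge base can be read as a description of a set of models or of a set of theorems. Cadoli, Donini, Liberatore and Schaerf (2000) gave a measure of space efficiency for each reading. A propositional knowledge representation (PKR) formalism receives a class model-C and a class thm-D, where C and D range over the polynomial hierarchy. Higher classes correspond to more compact representations.

In most formalisms the models of a knowledge base determine its theorems. It is natural to ask how far the model class then determines the theorem class, and whether having models at all restricts the theorem class.

**Example 1** *A meeting is held in one of two rooms, as stated by the logic program*

$$north \leftarrow \mathit{not}\ south, \qquad south \leftarrow \mathit{not}\ north.$$

*A credulous reasoner accepts every formula that holds in some stable model. It accepts $north$ and accepts $south$, but rejects their conjunction. No set of models has these theorems.*

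*However, the reductions used to compare space efficiency may rewrite both the knowledge base and the queries. The example leaves open whether some formalism with a model semantics has exactly the space efficiency of credulous reasoning.*

### 1.1 State of the Art

Gogic, Kautz, Papadimitriou and Selman (1995) compared formalisms by translations that leave the set of models unchanged. Cadoli et al. (2000) also allowed models and queries to be translated, and classified eight formalisms. Seven of these have a model semantics, and they display three pairs of model and theorem classes:

- $(\mathrm P,\mathrm{coNP})$, as in Propositional Logic (PL);
- $(\mathrm{coNP},\Pi_2^p)$, as in circumscription;
- $(\Sigma_2^p,\Pi_2^p)$, as in skeptical default logic.

The eighth, credulous default logic, is thm-$\Sigma_2^p$-complete and is given no model class. The same authors remark that preserving models also preserves theorems. This would make the theorem class a function of the model class.

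The closest work on arbitrary sets of models is by Scheder and Zumstein (2007). They ask whether a formula has a solution in a fixed set $S$, and show that if $S$ is exponentially large this problem is not in P unless NP has polynomial-size circuits.

### 1.2 Goal

We want to list the pairs (C, D) for which some formalism with a model semantics is both model-C-complete and thm-D-complete. Since the question concerns all such formalisms, an impossibility proof cannot assume anything about their syntax or their closure properties.

### 1.3 Results

We consider queries on the letters of the knowledge base, of size bounded by a fixed polynomial. If the polynomial hierarchy does not collapse, Table 1 is the complete answer for the classes $\Delta_k^p,\Sigma_k^p,\Pi_k^p$ (Theorem 5).

| Model class | Theorem classes that occur |
|---|---|
| $\Delta_k^p$, $k\ge1$ | $\Delta_k^p$, $\Pi_k^p$ |
| $\Sigma_k^p$, $k\ge1$ | $\Pi_k^p$ |
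| $\Pi_k^p$, $k\ge2$ | $\Sigma_k^p$, $\Delta_{k+1}^p$, $\Pi_{k+1}^p$ |
| $\Pi_1^p=\mathrm{coNP}$ | $\Delta_2^p$, $\Pi_2^p$ (**NP is missing**) |

Table 1: The pairs of classes for which a model-based formalism can be complete

The exception comes from an unconditional result: every model-based formalism that is thm-NP-hard is also thm-coNP-hard (Theorem 2). The corresponding statement about time complexity is false unless NP = coNP.

Stronger assumptions give an exact description of the bottom of the theorem hierarchy. Under a non-uniform exponential time hypothesis, a model-based formalism is in thm-P exactly when its knowledge bases have polynomially many models. Under the nondeterministic version of the hypothesis, the same holds for thm-NP (Theorem 4).

### 1.4 Outline

Sections 2 and 3 give the definitions and the elementary bounds. Section 4 contains the impossibility results, and Section 5 the constructions and the classification. Section 6 applies them to known formalisms. Section 7 discusses the origin of the techniques and what remains open.

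## 2. Notations and Assumptions

A knowledge base $KB$ is a string with an associated set $Var(KB)$ of at most $|KB|$ letters. A formalism specifies its knowledge bases and a relation $KB\vdash\varphi$ between them and propositional formulae.

**Definition 1** *A formalism is* model-based *if each knowledge base has a set $Mod(KB)$ of interpretations of $Var(KB)$, and $KB\vdash\varphi$ holds exactly when all members of $Mod(KB)$ satisfy $\varphi$.*

A formula is $\top$, $\bot$, or a combination of literals by $\wedge$ and $\vee$. Its *size* is its number of occurrences of literals. Negations are pushed to the letters, so $\varphi$ and $\neg\varphi$ have the same size. We call the satisfying assignments of a formula its *solutions*, reserving "model" for knowledge bases.

**Assumption 1** *An integer $c\ge1$ is fixed. A* query *for $KB$ is a formula on $Var(KB)$ of size at most $|KB|^c$.*

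The case $c=1$ corresponds to Assumption 1 and Definition 9 of Cadoli et al. (2000). All our results hold for every $c$.

The *levels* are the classes $\Delta_k^p,\Sigma_k^p,\Pi_k^p$ for $k\ge1$, where $\Delta_1^p=\Pi_0^p=\mathrm P$. For each level C we fix a complete problem $A_{\mathrm C}$. We take it to be paddable, so that the output length of a reduction to it may be assumed to depend only on the input length.

Yap (1983) proved that $\Sigma_k^p\subseteq\Pi_k^p/\mathrm{poly}$ collapses the polynomial hierarchy. Hence, if there is no collapse, two levels satisfy $\mathrm C\subseteq\mathrm D/\mathrm{poly}$ only when $\mathrm C\subseteq\mathrm D$.

A set $S$ of interpretations *shatters* a set $U$ of letters if every assignment to $U$ extends to a member of $S$. By the lemma of Sauer (1972) and Shelah (1972), any set of more than $(v+1)^n$ interpretations of $v$ letters shatters some $n$ letters.

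## 3. Compactness Classes and Reductions

We recall the classes of Cadoli et al. (2000), with the underlying compilability classes unfolded. Reductions always output well-formed instances.

**Definition 2** *A formalism is* in thm-C *if there are a language $L\in\mathrm C$ and strings $a(KB)$ of length polynomial in $|KB|$ such that, for all queries, $KB\vdash\varphi$ iff $\langle a(KB),\varphi\rangle\in L$.*

*It is* thm-C-hard *if for each $A\in\mathrm C$ there are knowledge bases $KB_n$ and circuits $g_n$, both of size polynomial in $n$, such that $g_n$ maps each $x\in\{0,1\}^n$ to a query, and $x\in A$ iff $KB_n\vdash g_n(x)$. It is* thm-C-complete *if both conditions hold.*

*The notions for* model-C *are obtained by using interpretations in place of queries, and $M\in Mod(KB)$ in place of $KB\vdash\varphi$.*

**Definition 3** *A* theorem-preserving reduction *from $F_1$ to $F_2$ assigns to each $KB$ of $F_1$ a knowledge base $f(KB)$ of $F_2$ and a circuit $g_{KB}$ from queries to queries, both of polynomial size, such that $KB\vdash\varphi$ iff $f(KB)\vdash g_{KB}(\varphi)$. A* model-preserving reduction *is defined likewise, with $M\in Mod(KB)$ iff $g_{KB}(M)\in Mod(f(KB))$.*

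A reduction carries hardness from $F_1$ to $F_2$ and membership from $F_2$ to $F_1$. The following summarizes Theorems 4–7 of Cadoli et al. (2000) and their proofs.

**Theorem 1 (Cadoli et al., 2000)** *If $F_1$ is in* thm-C *and $F_2$ is* thm-C-*hard, there is a theorem-preserving reduction from $F_1$ to $F_2$. If a* thm-C-*hard formalism has such a reduction to a formalism in* thm-D, *then $\mathrm C\subseteq\mathrm D/\mathrm{poly}$. The same statements hold for models.*

Two elementary bounds link the hierarchies.

**Lemma 1** *Let $F$ be model-based.*

1. *If $F$ is* model-C-*hard, it is* thm-coC-*hard.*
2. *If $F$ is in* model-$\Sigma_k^p$, *it is in* thm-$\Pi_k^p$.

*Proof.* An interpretation $M$ is a model iff the clause falsified only by $M$ is not a theorem. This clause is a query, which gives the first claim. For the second, $KB\nvdash\varphi$ iff there exists a model that falsifies $\varphi$. $\square$

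## 4. The First Level of the Theorem Hierarchy

Lemma 1 allows a model-coNP-complete formalism to be thm-NP-complete. In this section we show that this would collapse the polynomial hierarchy.

### 4.1 Hardness for thm-NP

The proof distinguishes two cases. A knowledge base with many models can simulate validity in PL. If it has few models, a single countermodel must refute many queries, and this yields short certificates of unsatisfiability. The second case uses the covering argument of Fortnow and Santhanam (2011), in the following form.

**Lemma 2** *Let $U\subseteq\{0,1\}^n$, and suppose that $U^t$ is the union of a family of at most $2^t$ sets of tuples. Then there is a subfamily of at most $n+1$ sets such that $U$ is exactly the set of components of their tuples.*

*Proof.* Every component of a tuple in the family is in $U$. Choose sets one at a time, and let $U'\ne\emptyset$ consist of the elements of $U$ that have not yet appeared as components. Some set contains at least $(|U'|/2)^t$ tuples of $(U')^t$. These tuples have at least $|U'|/2$ distinct components. Choosing that set at least halves $U'$, so $n+1$ choices suffice. $\square$

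**Theorem 2** *Every model-based formalism that is* thm-NP-*hard is* thm-coNP-*hard.*

*Proof.* Regard every binary string as encoding a CNF formula, in a paddable encoding in which a string of length $n$ has at most $n$ occurrences of literals. Let $U_n$ be the set of unsatisfiable strings of length $n$. It suffices to reduce each $U_n$ to inference from one knowledge base, with the knowledge base and the circuit of size polynomial in $n$.

Put $t=n^2$. The problem of deciding, for a tuple $\bar x$ of $t$ strings of length $n$, whether at least one is satisfiable belongs to NP. By hardness there are $KB_n$ and $g_n$, of size polynomial in $n$, such that $KB_n\vdash g_n(\bar x)$ iff $\bar x\notin U_n^t$. As the formalism is model-based,

$$\bar x\in U_n^t\quad\text{iff}\quad\text{some } M\in Mod(KB_n)\text{ falsifies }g_n(\bar x).\tag{1}$$

Let $v$ be the number of letters of $KB_n$. It is polynomial in $n$, so $(v+1)^n\le2^t$ for all large $n$. For each such $n$, one of the following cases applies.

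*Case 1: $KB_n$ has more than $2^t$ models.* Then the models shatter some $n$ letters. Given $x$, rename its letters injectively into these, obtaining $x'$. We have $x\in U_n$ iff $KB_n\vdash\neg x'$. The size of $\neg x'$ is at most $n\le v\le|KB_n|$, so it is a query.

*Case 2: $KB_n$ has at most $2^t$ models.* For each model $M$, consider the set of tuples $\bar x$ such that $M$ falsifies $g_n(\bar x)$. By (1), the union of these sets is $U_n^t$. Lemma 2 gives models $M_1,\dots,M_r$, with $r\le n+1$, such that

$$x\in U_n\quad\text{iff}\quad x\text{ is a component of some }\bar x\text{ for which some }M_i\text{ falsifies }g_n(\bar x).$$

The right-hand side is a fixed NP property of the string $\langle x,g_n,M_1,\dots,M_r\rangle$, since it does not require checking that the $M_i$ are models. The length of this string is polynomial in $n$ and the same for all $x$ of length $n$. Apply thm-NP-hardness a second time, to this property, and hardwire $g_n,M_1,\dots,M_r$ into the resulting circuit. This is the required reduction of $U_n$.

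For the finitely many remaining $n$, take any knowledge base that has a model, and map each $x$ to $\top$ or $\bot$ by a table. Such a knowledge base exists because the formalism has a non-theorem. $\square$

**Theorem 3** *A model-based* thm-NP-*complete formalism exists if and only if $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.*

*Proof.* By Theorems 1 and 2, such a formalism gives $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$, which is the same inclusion after complementation. Conversely, suppose the inclusion holds. Its advice can be added to the strings $a(KB)$ and hardwired into the circuits $g_n$. Then PL, which is thm-coNP-complete, is also thm-NP-complete. $\square$

The next two examples show that the result depends both on measuring space and on allowing queries other than clauses.

**Example 2** *Let a knowledge base be a CNF formula. Give it no models if it is satisfiable, and only the all-false model otherwise. Inference in this model-based formalism has NP-complete time complexity. The formalism is nevertheless in* thm-P.

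**Example 3** *Let $KB_n$ have letters $y_1,\dots,y_n,z$. Its models are the pairs $(y,z)$ such that $z$ differs from the parity of $y$, or $y\in U_n$. A non-tautological clause that omits a letter is never a theorem. The clause falsified only by $(y,z)$ is a theorem iff $z$ is the parity of $y$ and $y$ encodes a satisfiable formula. If only clauses were allowed as queries, this formalism would be* thm-NP-*complete.*

### 4.2 Membership in thm-P and thm-NP

We say that a formalism has *few models* if $|Mod(KB)|$ is bounded by a polynomial in $|KB|$. Such a formalism is in thm-P, because $a(KB)$ can list the models.

For the converse we use non-uniform versions of the exponential time hypothesis (Impagliazzo & Paturi, 2001). *Non-uniform ETH* states that, for some $\varepsilon>0$ and all large $k$, unsatisfiability of 3CNF formulae on $k$ letters has no circuit of size at most $2^{\varepsilon k}$. *Non-uniform NETH* states the same for nondeterministic circuits.

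To keep queries short, we must find many patterns on few letters. The next lemma is a coarse estimate of the kind studied by Alon, Moshkovitz and Solomon (2019) and by Bukh and Goaoc (2019). We prove the form that we need.

**Lemma 3** *For each integer $a\ge1$ there is an $r$ such that the following holds for all large $n$. Any set $S$ of more than $n^r$ interpretations of at most $n$ letters has more than $n^a$ distinct restrictions to some set of at most $n^{1/3}$ letters.*

*Proof.* View interpretations as sets of letters. Every family can be replaced by a family of the same cardinality that is closed under subsets and has no more restrictions to any set (Alon, 1983; Frankl, 1983). So assume that $S$ is closed under subsets. Its restrictions to a set are then its members contained in that set.

Let $T(m)$ be the largest number of members contained in a set of at most $m$ letters. Put $w=\lfloor n^{1/6}\rfloor$, $u=w^2$ and $j=6a+1$. We suppose that $T(u)\le n^a$ and bound $|S|$.

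Take a set $W$ of $m>u$ letters, and let $D$ be the family of members contained in $W$. For $I\in D$, let $N(I)=\{x\notin I: I\cup\{x\}\in D\}$. While some $I\in D$ has $|I|<j$ and $|N(I)|<m/w$, delete $I$ and all its supersets from $D$. The family remains closed under subsets. The sets deleted in one step therefore lie within $I\cup N(I)$, which has at most $j+m/w\le2m/w$ letters. There are at most $(n+1)^j$ steps.

Suppose that $D$ is not empty at the end. It contains $\emptyset$, and each member of size less than $j$ can be extended in at least $m/w$ ways. So it has at least $(m/w)^j/j!$ members of size $j$. A random $u$-element subset of $W$ contains each of them with probability at least $((u-j)/m)^j$. Some such subset thus contains at least $(w/2)^j/j!>n^a$ members, a contradiction.

Hence $D$ is emptied, and for every $m$

$$T(m)\le(n+1)^j\,T(\max\{u,2m/w\}).$$

Since $n(2/w)^5\le u$ for large $n$, five applications give $|S|\le(n+1)^{5j}n^a$. The claim follows with $r=5j+a+1$. $\square$

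**Theorem 4** *Under non-uniform ETH, a model-based formalism is in* thm-P *iff it has few models. Under non-uniform NETH, it is in* thm-NP *iff it has few models.*

*Proof.* Let $F$ be in thm-P, and take a knowledge base of size $n\ge2$. Fix formulae $h_1,\dots,h_k$ on its letters. For a 3CNF formula $\chi$ on $k$ letters, write $\chi[h]$ for the result of substituting them into $\chi$. If all the $\chi[h]$ have size at most $n$, then a circuit of size $n^b$ with input $\chi$ decides whether $KB\vdash\neg\chi[h]$. Here $b$ depends only on $F$.

Given $\varepsilon>0$, put $k=\lceil(b/\varepsilon)\log_2n\rceil$ and $a=\lceil2b/\varepsilon\rceil+1$, so that $4^k\le n^a$ for $n\ge4$. Suppose that $F$ does not have few models. By Lemma 3 there are arbitrarily large knowledge bases whose models have a set $R$ of more than $4^k$ restrictions to some $u\le n^{1/3}$ letters.

Choose a random affine map $h:\mathbb F_2^u\to\mathbb F_2^k$. Its values are uniform and pairwise independent. By Chebyshev's inequality, a given point is missed by $h(R)$ with probability at most $2^k/|R|<2^{-k}$. So some $h$ maps $R$ onto $\mathbb F_2^k$.

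Each coordinate $h_i$ is an affine function of $u$ letters, and has a formula of size at most $4u^2$. A 3CNF formula has at most $8k^3$ distinct clauses, so $\chi[h]$ has size at most $96k^3n^{2/3}\le n$ for large $n$. Because $h$ maps $R$ onto $\mathbb F_2^k$, the formula $\chi$ is unsatisfiable iff $KB\vdash\neg\chi[h]$. We obtain circuits of size $n^b\le2^{\varepsilon k}$ for infinitely many $k$, contradicting non-uniform ETH.

If $F$ is in thm-NP, the same construction gives nondeterministic circuits. $\square$

## 5. Comparing the Two Hierarchies

We now attain all the other pairs allowed by Lemma 1. Inference is usually harder than model checking because it requires a search over exponentially many candidate countermodels. To avoid this search, we place the interpretations that are hard to check inside the graph of a function, and make every other interpretation a model. The function is chosen so that no short formula defines a large part of its graph.

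**Lemma 4** *Consider $v$ letters, divided into a block $y$ of $n$ letters, one letter $z$, and a block $u$. Given $s$, let $t=2s\lceil\log_2(2v+5)\rceil+1$. There is a function $h:\{0,1\}^n\to\{0,1\}$, with a circuit of size polynomial in $n$ and $t$, such that every formula $\psi$ of size at most $s$ satisfies one of the following:*

1. *$\psi$ has a solution with $z\ne h(y)$;*
2. *the solutions of $\psi$ have fewer than $t$ distinct $y$-parts.*

*Proof.* If $t>2^n$, the second condition always holds. Otherwise, let $h(y)$ be the first bit of $p(y)$, where $p$ is a random polynomial of degree less than $t$ over the field with $2^n$ elements. Any $t$ values of $h$ are independent and uniform.

If $\psi$ violates the second condition, fix $t$ of its solutions with distinct $y$-parts. They all satisfy $z=h(y)$ with probability $2^{-t}$. Counting in prefix notation, there are at most $(2v+5)^{2s}<2^t$ formulae. Hence some $p$ works for all of them. $\square$

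Let $B(y,u)$ be a predicate on binary strings, where $|u|$ is a fixed polynomial in $|y|$, possibly zero.

**Definition 4** *The formalism $F_B$ has one knowledge base $KB_n$ for each $n$, consisting of the list of the letters $y,z,u$ with $|y|=n$. Let $h_n$ be given by Lemma 4 for $s=|KB_n|^c$. Then*

$$Mod(KB_n)=\{(y,z,u): z\ne h_n(y)\ \text{ or }\ B(y,u)\}.$$

Its theorem class is controlled by two problems, in the second of which $\chi$ is a propositional formula:

$$B^\exists=\{y:\exists u\ B(y,u)\},\qquad B^*=\{\langle y,\chi\rangle:\exists u\ (B(y,u)\text{ and }u\models\chi)\}.$$

**Lemma 5** *Let* E *be a level.*

1. *If $B\in\mathrm E$, then $F_B$ is in* model-E.
2. *If $B^\exists=A_{\mathrm E}$, then $F_B$ is* thm-coE-*hard.*
3. *If $B^*\in\mathrm E$, and* E *is $\Delta_k^p$ or $\Pi_k^p$ with $k\ge2$, then $F_B$ is in* thm-coE.

*Proof.* Let $a(KB_n)$ contain $KB_n$ and the circuit for $h_n$. The first claim is then immediate.

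For the second, map a string $y_0$ to the clause that is false exactly when $y=y_0$ and $z=h_n(y_0)$. This clause is a non-theorem iff $y_0\in B^\exists$.

For the third, let $\varphi$ be a query and put $\psi=\neg\varphi$. Let $\mathit{Off}$ be the NP statement that $\psi$ has a solution with $z\ne h_n(y)$. Write $\psi_y$ for the formula on $u$ obtained by substituting the values $y$ and $h_n(y)$, and let $Y$ be the set of $y$ for which $\psi_y$ is satisfiable. Then

$$KB_n\nvdash\varphi\quad\text{iff}\quad \mathit{Off}\ \vee\ \exists y\in Y\ \langle y,\psi_y\rangle\in B^*.\tag{2}$$

If $\mathit{Off}$ is false, Lemma 4 gives $|Y|<t$, where $t$ is polynomial in $n$.

Suppose $\mathrm E=\Delta_k^p$. With an NP oracle we decide $\mathit{Off}$ and, if it is false, list $Y$ by prefix search. Fewer than $t$ calls to $B^*$ then decide (2).

Suppose $\mathrm E=\Pi_k^p$. With $L$ ranging over lists of fewer than $t$ strings of length $n$, the right-hand side of (2) is equivalent to

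$$\mathit{Off}\ \vee\ \forall L\ \Big(Y\not\subseteq L\ \vee\ \bigvee_{y\in L}\langle y,\psi_y\rangle\in B^*\Big).\tag{3}$$

Indeed, assume $\mathit{Off}$ is false. A witness $y$ for (2) belongs to every list containing $Y$, which gives (3). Conversely, we may take $L=Y$ in (3).

Both $\mathit{Off}$ and $Y\not\subseteq L$ are NP statements, and $\mathrm{NP}\subseteq\Pi_k^p$ because $k\ge2$. The class $\Pi_k^p$ is closed under polynomially long disjunctions and universal quantification. Hence (3) is in $\Pi_k^p$. $\square$

We can now prove the classification.

**Theorem 5** *For each pair* (C, D) *in Table 1 there is a model-based formalism that is* model-C-*complete and* thm-D-*complete. If the polynomial hierarchy does not collapse, no other pair of levels has such a formalism.*

*Proof.* *Necessity.* Let $m=k$ if C is $\Delta_k^p$ or $\Sigma_k^p$, and $m=k+1$ if C is $\Pi_k^p$. In all cases $\Pi_{m-1}^p\subseteq\mathrm C\subseteq\Sigma_m^p$. Lemma 1 and Theorem 1 give $\mathrm{coC}\subseteq\mathrm D/\mathrm{poly}$ and $\mathrm D\subseteq\Pi_m^p/\mathrm{poly}$. In the absence of a collapse, $\mathrm{coC}\subseteq\mathrm D\subseteq\Pi_m^p$. The pairs satisfying these inclusions are those of Table 1 together with (coNP, NP), which Theorem 3 excludes.

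*Existence.* Let $G_{\mathrm C}$ be $F_B$ for the predicate $y\in A_{\mathrm C}$, with $u$ empty. It is in model-C, and the map $y\mapsto(y,h_n(y))$ shows that it is model-C-hard. For this predicate, $B^\exists=A_{\mathrm C}$ and $B^*\in\mathrm C$. We also use disjoint unions of two formalisms. A union is in a class if both parts are, and is hard if either part is.

*The pair* (P, P). Take explicit lists of models as knowledge bases.

*The pairs $(\Delta_k^p,\Delta_k^p)$ and $(\Pi_k^p,\Sigma_k^p)$, for $k\ge2$.* Take $G_{\mathrm C}$ and apply Lemma 5.

*The pairs $(\mathrm C,\Pi_m^p)$.* Choose $B\in\Pi_{m-1}^p$ with $B^\exists=A_{\Sigma_m^p}$. By Lemma 5, the union of $F_B$ and $G_{\mathrm C}$ is model-C-complete and thm-$\Pi_m^p$-hard. It is in thm-$\Pi_m^p$ by Lemma 1.

*The pairs $(\Pi_k^p,\Delta_{k+1}^p)$, for $k\ge1$.* Let a polynomial-time machine decide $A_{\Delta_{k+1}^p}$ with an oracle $O=\{q:\exists w\,R(q,w)\}$, where $R\in\Pi_{k-1}^p$. Let $u$ encode a sequence of oracle answers and a candidate witness for each. Define $B(y,u)$ to hold when:

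- the machine accepts $y$ on receiving these answers;
- each question answered positively is related by $R$ to its witness;
- each question answered negatively is outside $O$.

Then $B\in\Pi_k^p$. The last two conditions force the answers to be correct, so $B^\exists=A_{\Delta_{k+1}^p}$.

To decide $B^*$, run the machine with the true oracle and check that it accepts. Then ask whether the answers obtained can be completed with valid witnesses to a solution of $\chi$. This is one more $\Sigma_k^p$ question, so $B^*\in\Delta_{k+1}^p$.

By Lemma 5, $F_B$ is in model-$\Pi_k^p$ and is thm-$\Delta_{k+1}^p$-complete. The same lemma puts $G_{\Pi_k^p}$ in thm-$\Delta_{k+1}^p$. Their union is the required formalism. $\square$

Taking a further union with explicit lists of models changes neither class. The formalisms of Theorem 5 can therefore be assumed to express every set of interpretations.

## 6. Applications

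We call two formalisms *theorem-equivalent* if there are theorem-preserving reductions in both directions, and define *model-equivalent* likewise.

### 6.1 Credulous Reasoning

The question raised in Example 1 has different answers for default logic and for logic programs.

**Theorem 6** *Credulous default logic is theorem-equivalent to a model-based formalism. Credulous reasoning with the stable models of normal logic programs is not, unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.*

*Proof.* Credulous default logic is thm-$\Sigma_2^p$-complete (Cadoli et al., 2000, Theorem 15). So is $G_{\Pi_2^p}$, and Theorem 1 applies.

Credulous reasoning with stable models is in thm-NP, since a stable model can be guessed and checked. For hardness, take $n$ disjoint copies of the program of Example 1. Their stable models shatter $n$ letters, so a formula on these letters is accepted iff it is satisfiable. Any theorem-equivalent formalism is thus thm-NP-complete, and Theorem 3 applies. $\square$

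### 6.2 Circumscription

Circumscription is model-coNP-complete and thm-$\Pi_2^p$-complete (Cadoli et al., 2000, Theorems 9 and 11). We call $F_2$ *strictly more compact* than $F_1$ if $F_1$ reduces to $F_2$ but not conversely.

**Theorem 7** *If the polynomial hierarchy does not collapse, there are model-based formalisms $F$ and $F'$ such that:*

1. *$F$ is model-equivalent to circumscription, but strictly less compact for theorems;*
2. *$F'$ is strictly more compact than circumscription for models, and strictly less compact for theorems.*

*Proof.* Apply Theorem 1 to the formalisms given by Theorem 5 for the pairs $(\mathrm{coNP},\Delta_2^p)$ and $(\Delta_2^p,\Delta_2^p)$. $\square$

### 6.3 Formalisms with Free Letters

By Theorem 7, the remark that preserving models preserves theorems needs a hypothesis once models may be translated. The following one is sufficient.

**Definition 5** *A model-based formalism is* extensible *if, for each $KB$ and $\ell$, it has a knowledge base $KB'$ of size polynomial in $|KB|+\ell$ with the following property. The letters of $KB'$ include $Var(KB)$ and a set $W$ of $\ell$ further letters, and the restrictions of its models to these letters form the set $Mod(KB)\times\{0,1\}^W$.*

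**Theorem 8** *Let $F$ be extensible. Every model-based formalism with a model-preserving reduction to $F$ also has a theorem-preserving reduction to $F$. If $F$ is* model-C-*complete for a level* C, *it is complete for the last theorem class in the row of* C *in Table 1.*

*Proof.* Let $f(KB)$ and $g_{KB}$ preserve models. Extend $f(KB)$ to $KB'$, with $W$ containing a copy $X$ of $Var(KB)$ and a letter for each gate of $g_{KB}$. Let $\delta$ be the usual polynomial-size formula stating that the gate letters describe the computation of $g_{KB}$ on $X$, and that its output is the assignment to $Var(f(KB))$.

The $X$-parts of the models of $KB'$ that satisfy $\delta$ are exactly the models of $KB$. Hence $KB\vdash\varphi$ iff $KB'\vdash\neg\delta\vee\varphi(X)$. A polynomially large $W$ ensures that the latter formula is a query.

For the second claim, take the formalism that Theorem 5 provides for the last pair in the row. By Theorem 1 it reduces to $F$ preserving models, and therefore preserving theorems. This gives hardness, and Lemma 1 gives membership. $\square$

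The seven model-based formalisms of Cadoli et al. (2000) are extensible. For each $w\in W$, and with $w'$ a further new letter, it is enough to add:

- $w\vee\neg w$ in PL, skeptical default logic, WIDTIO and skeptical belief revision;
- $(w\vee w')\wedge(\neg w\vee\neg w')$ in circumscription and the generalized closed world assumption;
- a copy of the program of Example 1 in the stable model semantics.

Their theorem classes thus all follow from their model classes.

## 7. Related Work and Conclusions

Compilability classes were developed by Cadoli, Donini, Liberatore and Schaerf (2002) and related to parameterized complexity by Chen (2015). Darwiche and Marquis (2002) compare specific languages under equivalence-preserving translations. We know of no earlier study of which model and theorem classes can occur together.

Our proofs draw on known techniques. The use of shattering in Case 1 of Theorem 2 is the idea of Scheder and Zumstein (2007). Their circuit result assumes exponentially many assignments. Theorem 2 assumes nothing about the number of models, and Theorem 4 covers every superpolynomial number, under a stronger hypothesis than theirs. Lemma 2 was devised by Fortnow and Santhanam (2011) to rule out instance compression; here a countermodel takes the place of the compressed instance. Lemma 4 is a standard limited-independence argument. It serves as a bounded analogue of the scrambling functions of Kurtz, Mahaney and Royer (1995), whose ranges contain no easy paddable sets.

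Unless the polynomial hierarchy collapses, the two measures of space efficiency are constrained only by the bounds of Lemma 1 and by the absence of thm-NP-complete model-based formalisms. The formalisms that attain the lower entries of Table 1 are built for the purpose, and by Theorem 8 they cannot be extensible.

The proof of Theorem 2 applies unchanged to queries of unrestricted size. The constructions of Section 5 work for any polynomial bound on queries, but the bound must be fixed first. Whether a model-based formalism can be thm-$\Sigma_2^p$-complete with no such bound remains open.
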